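\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\topp}{\operatorname{top}}
\newcommand{\dsym}{d_{\mathrm{sym}}}
\newcommand{\hsp}{h_{\mathrm{spread}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Certified Radii of Order $k\log d$ against Data Poisoning\\ with (Deterministic) Hadamard Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite Aggregation defends against data poisoning by training $kd$ classifiers, each on a $1/k$ fraction of the data. However large $d$ is, its certificate never exceeds $k/2$ poisons, and later refinements that follow the majority of the classifiers stay below $k\ln 2$. We propose \textbf{Hadamard Aggregation}, a deterministic defense with the same training cost that spreads the data by a Hadamard design and combines the votes by small linear programs. For a depth parameter $t\le\log_2 d$, it certifies at least $(t+1)/2$ times as many poisons as Finite Aggregation whenever the hypothesis of that certificate holds with an explicit slack. Its radius reaches about $\frac k4\log_2(2d)$, and for learners based on additive statistics it is of order $k\log d$ at every fixed vote margin. This order is optimal: we show that the largest radius any such ensemble can certify for two different classes is $(\frac12+o(1))k\ln d$. We also give a polynomial-time rule for existing ensembles that, at a prescribed attack size, keeps every certificate of Finite Aggregation and can tolerate $(d+1)/4$ times as many poisons.
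\end{abstract}

\section{Introduction}

Training data often come from sources that the learner does not control. In a general poisoning attack, an adversary inserts or deletes a bounded number of training samples to change the prediction on a target input. A pointwise certified defense returns a prediction together with a \emph{radius}: a number of insertions and deletions that provably cannot change it.

Ensembles give such defenses for arbitrary learners. Deep Partition Aggregation (DPA) \citep{dpa} takes a plurality vote of $k$ classifiers trained on disjoint subsets. Finite Aggregation (FA) \citep{fa} keeps the subset size but uses each sample $d$ times, so that it trains $kd$ classifiers. Run-Off Election \citep{roe} adds a second round of voting to either scheme. In all three, the gain from a larger $d$ is bounded. At vote margin $\gamma$, the certificate of FA is at most $k\gamma/(1+\gamma)\le k/2$. More generally, no rule that follows a strict majority can certify $k\ln2$ poisons, since that many poisons reach most of the classifiers.

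To go further, a rule must recognize when a majority can be explained by a few poisoned partitions. Searching for such an explanation is a covering problem. Our idea is to spread the partitions by a design in which the classifiers untouched by an attack form a linear subspace. Indicators of subspaces lie in small polytopes that are closed under multiplication, so linear programming can replace the search. Moreover, the Fourier coefficients of the votes are, up to centering and sign, the per-partition statistics that FA already computes. These statistics then control attacks on many partitions at once, without a union bound.

Our contributions are the following.
\begin{itemize}
\item We prove a certificate with the same form as that of FA, but with $k$ replaced by a number $K$ that can exceed $\frac k2\log_2(2d)$ (Theorem~\ref{th:ha}). The hypothesis of FA's certificate, with an explicit slack, yields $K/k$ times its radius (Theorem~\ref{th:amp}).
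\item We show that the gain does not need near-unanimous votes. For learners based on additive statistics, the radius is $\Omega(\gamma k\log d)$ at any fixed margin $\gamma>0$ (Theorem~\ref{th:iid}).
\item We determine the largest attainable radius to be $(\frac12+o(1))k\ln d$. Our explicit construction is within a factor $2\ln2<1.39$ of the upper bound, up to rounding (Theorems~\ref{th:limit} and~\ref{th:sharp}).
\item For every spreading function and every prescribed attack size, we give a rule that loses none of FA's certificates and can gain an unbounded factor (Theorem~\ref{th:any}).
\end{itemize}

\section{Related Work}

\textbf{Certified Robustness against Data Poisoning.}
Our framework and baseline are those of \citet{fa}. \citet{bagging} and \citet{selection} give probabilistic certificates for majority votes over random subsamples, which have the same ceiling of about $k\ln2$ at sampling rate $1/k$. \citet{rose} recover the bagging certificate within a framework based on $f$-divergences. \citet{collective} express the exact vote-based certificate of a plurality ensemble as an integer program, and observe that it cannot exceed the number of poisons needed to reach a majority. Theorem~\ref{th:limit}(a) quantifies their observation and also applies to Run-Off Election. Certificates that analyze the training algorithm itself \citep{mohgaonkar,sosnin} are outside the black-box setting considered here. \citet{qiao} use codes and decoders to correct a wrong majority, under additional assumptions on the backdoor attack. Our two-player definition is related to the double masking that \citet{patch} use against adversarial patches.

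\textbf{Private Black-Box Estimation.}
The closest use of designs that we know is by \citet{steinke}. They evaluate a statistic on subsets given by a covering design, aggregate through a minimum hitting set, and prove nearly matching bounds on the number of evaluations. Their accuracy guarantee asks all evaluations to be accurate, and they do not bound the cost of aggregation. Theorem~\ref{th:sharp} uses their covering idea. \citet{brown} obtain polynomial time for monotone statistics. Replacing a statistic by a less sensitive proxy is standard in this area \citep{cummings}, and averaging over interlaced levels appears in \citet{linder}.

\textbf{Classical Tools.}
Our polytopes use the positivity constraints of \citet{delsarte}. The Hadamard set system is a standard integrality-gap example for set cover \citep{vazirani}, and Theorem~\ref{th:limit}(b) rests on the greedy covering bound of \citet{lovasz}.

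\section{(Deterministic) Hadamard Aggregation}

\subsection{Notation and Background}

Write $[m]=\{0,\dots,m-1\}$. The classes are $[n_c]$ with $n_c\ge2$, and $\dsym(D,D')$ is the size of the symmetric difference of two training multisets. Let $N=kd$. Only $N$ and $d$ need to be integers. A fixed hash function splits $D$ into partitions $P_j$, $j\in[N]$. A \emph{balanced} spreading function assigns to each $j$ a set $\hsp(j)\subseteq[N]$ of size $d$, such that each $i\in[N]$ lies in exactly $d$ of these sets. We say that $j$ \emph{reaches} $i$ if $i\in\hsp(j)$. Classifier $i$ is obtained by running a deterministic learner $f_{\rm base}$ on the union $S_i$ of the partitions that reach it.

Fix a test input $x$, and put
\[
v_c(i)=\one[f_{\rm base}(S_i,x)=c],\qquad
p_c=\frac1N\sum_i v_c(i),\qquad
p_{c|j}=\frac1d\sum_{i\in\hsp(j)}v_c(i).
\]
For a multiset of nonnegative numbers, $\topp_r$ is the sum of its $r$ largest elements, or of all of them if there are fewer than $r$. Ties between classes go to the smaller index. FA predicts $\arg\max_c p_c$.

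\begin{theorem}[\citealp{fa}, Theorem 2]\label{th:fa}
Let $c$ be the prediction of FA on $D$. If for all $c'\ne c$,
\begin{equation}\label{eq:fa}
\frac1k\topp_r\{1+p_{c|j}-p_{c'|j}\}_{j\in[N]}\le p_c-p_{c'}-\frac{\one[c'<c]}{N},
\end{equation}
then FA predicts $c$ on every $D'$ with $\dsym(D,D')\le r$.
\end{theorem}

The elements of this multiset average $1+\gamma$, where $\gamma=p_c-p_{c'}$. Hence \eqref{eq:fa} forces $r\le k\gamma/(1+\gamma)$.

\subsection{Proposed Design}

Let $d=2^{n-1}\ge2$ and $V=\F_2^n\setminus\{0\}$. Index both the partitions and the classifiers by $[B]\times V$, and call $\{b\}\times V$ the $b$-th \emph{block}. Define
\[
\hsp(b,a)=\{(b,y):\langle a,y\rangle=1\}.
\]
This function is balanced, with $N=B(2d-1)$ and $k=B(2-1/d)$. It is therefore an ordinary FA ensemble, and any desired $k\ge2$ can be matched from below to within $2$. Write $v_{b,c}(y)=v_c(b,y)$.

For $w:\F_2^n\to\mathbb R$, let $\chi_a(y)=(-1)^{\langle a,y\rangle}$ and $\hat w(a)=2^{-n}\sum_y w(y)\chi_a(y)$. For integers $s\ge0$, define
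\[
W_s=\{w:\ w\ge0,\ \ \hat w\ge0,\ \ w(0)=1,\ \ \hat w(0)\ge2^{-s}\}.
\]
This polytope contains the indicator of every subspace of codimension at most $s$. One may read $w\in W_s$ as a weighting that discards the influence of $s$ suspected partitions.

\begin{definition}[Classification with Hadamard Aggregation]\label{def:ha}
Fix a depth $t\in\{0,\dots,\log_2d\}$ and let $K=(t+1)B$. For $u:V\to\{0,1\}$ and $0\le s\le t$, the \emph{level} $G_s(u)$ is the largest $\theta\in\{0,\frac1N,\dots,1\}$ such that
\begin{equation}\label{eq:game}
\exists\,w\in W_s\quad\forall\,w'\in W_{t-s}:\qquad\sum_{y\in V}w(y)w'(y)\,(u(y)-\theta)\ge0 .
\end{equation}
The score of a class and the prediction are
\[
F_c=\frac1K\sum_{b\in[B]}\sum_{s=0}^tG_s(v_{b,c}),\qquad \HA(D,x)=\arg\max_cF_c .
\]
\end{definition}

The value $\theta=0$ always satisfies \eqref{eq:game}. When $t=0$, the only weighting is $w\equiv1$, so $F_c=p_c$ and HA is FA. In general,
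\[
\frac Kk=\frac{(t+1)d}{2d-1}>\frac{t+1}2 .
\]

\subsection{Certified Robustness to Data Poisoning}

\begin{theorem}[Hadamard Aggregation against Data Poisoning]\label{th:ha}
Let $c=\HA(D,x)$. If for all $c'\ne c$,
\[
\frac1K\topp_r\{1+G_{t-i}(v_{b,c})-G_i(v_{b,c'})\}_{b\in[B],\,0\le i\le t}\le F_c-F_{c'}-\frac{\one[c'<c]}{KN},
\]
then $\HA(D',x)=c$ for every $D'$ with $\dsym(D,D')\le r$. In particular, this holds for every integer $r<\frac K2\min_{c'\ne c}(F_c-F_{c'})$.
\end{theorem}

The proof is in Appendix~\ref{pf:ha}. The idea is that a poison can be absorbed by discarding one more partition. It therefore shifts the levels of its block by at most one position, and their sum changes by at most $1$.

A less sensitive score is useful only if it stays close to the vote share. Let $p_{b,c}$ be the share of class $c$ in block $b$, and put
\[
\sigma_{b,c}=\max_{a\in V}\big|p_{c|(b,a)}-p_{b,c}\big|,\qquad
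\sigma_c=\frac1B\sum_b\sigma_{b,c},\qquad
\kappa=\frac{2^t-1}{1-2^{t-n}}<2^{t+1}.
\]
Thus $\sigma_c$ measures how strongly the votes correlate with a single partition.

\begin{theorem}[Amplifying the Certificate of Finite Aggregation]\label{th:amp}
For every class $c$, we have $\sigma_c\le\min\{p_c,1-p_c\}$ and
\[
p_c-\kappa\sigma_c-\tfrac1N<F_c\le p_c+\kappa\sigma_c .
\]
Moreover, if a class $c$ and an integer $r\ge0$ satisfy, for all $c'\ne c$,
\begin{equation}\label{eq:amp}
\frac1k\topp_r\{1+p_{c|j}-p_{c'|j}\}_{j\in[N]}\le p_c-p_{c'}-\frac1N-\kappa(\sigma_c+\sigma_{c'}),
\end{equation}
then $\HA(D',x)=c$ for every $D'$ with $\dsym(D,D')\le Kr/k$.
\end{theorem}

The proof is in Appendix~\ref{pf:amp}. Apart from tie-breaking, \eqref{eq:amp} is \eqref{eq:fa} with the additional slack $\kappa(\sigma_c+\sigma_{c'})$. The conclusion covers at least $(t+1)/2$ times as many poisons.

Two consequences hold for every learner and every training set. If $p_c\ge1-\eta$, then Theorems~\ref{th:ha} and~\ref{th:amp} certify every
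\begin{equation}\label{eq:eta}
r\le\tfrac K2\big(1-2(1+\kappa)\eta-\tfrac1N\big).
\end{equation}
If the vote is unanimous, the levels are $1$ for the winner and $0$ for the other classes. Every $r<K/2$ is then certified, and $K/2>\frac k4\log_2(2d)$ at depth $t=\log_2d$.

\subsection{Practical Details}\label{sec:lp}

\textbf{Computing the levels.}
Write $W_{t-s}=\{w':Aw'\ge\beta\}$, where $A$ has $O(d)$ rows. For fixed $\theta$, the sum in \eqref{eq:game} is $\langle L(w),w'\rangle$ with $L$ linear. The polytope is nonempty and bounded, so by duality its minimum over $w'$ is nonnegative exactly when some $\xi\ge0$ has $A^\top\xi=L(w)$ and $\beta^\top\xi\ge0$. Hence \eqref{eq:game} is a linear feasibility problem in $(w,\xi)$ with $O(d)$ variables and constraints. It is monotone in $\theta$, so binary search applies. The prediction and its certificate need $O(n_cK\log N)$ such problems, which can be solved exactly in polynomial time.

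\textbf{The choice of $t$.}
The depth affects only inference, so one trained ensemble serves all depths. Like $k$ and $d$, it must be fixed independently of the possibly poisoned data.

\section{Analysis and Extension}

\subsection{Robustness at a Fixed Margin}

We now bound the slack in \eqref{eq:amp} when the base classifiers err with constant probability. Assume that the clean partitions are independent and identically distributed. This holds, for example, for a Poisson number of i.i.d.\ samples under an ideal random hash. The attack remains arbitrary and may depend on the data and the hash.

An \emph{additive rule} at $x$ consists of a map $\phi$ from labeled samples to $\mathbb R^q$ and a partition of $\mathbb R^q$ into convex Borel sets $A_e$, $e\in[n_c]$. It predicts $e$ when $\sum_{z\in S}\phi(z)\in A_e$. Any rule that maximizes a sum of per-sample class scores is additive, such as a Parzen-window classifier on fixed features. Let $Z=\sum_{z\in P_j}\phi(z)$ have nonsingular covariance $\Lambda$, and put $\rho=\E\|\Lambda^{-1/2}(Z-\E Z)\|^3$.

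\begin{theorem}[Radius at a Fixed Margin]\label{th:iid}
Let $\pi_e=\Pr[f_{\rm base}(S_i,x)=e]$ and $\gamma=\pi_c-\max_{e\ne c}\pi_e>0$. Suppose that $f_{\rm base}(S_i,x)$ differs from an additive rule with probability at most $\eta$. Put
\[
\zeta=\eta+C\big(q^{1/4}\rho/\sqrt d\,\big)^{1/4},
\]
where $C$ is an absolute constant. If $Z$ is Gaussian, one may instead take $\zeta=\eta+\sqrt{\ln(4d)/(2d)}$. For $\delta\in(0,1)$, with probability at least $1-\delta$, Theorem~\ref{th:ha} certifies class $c$ for every integer $r$ with
\[
0\le r\le\frac K2\left(\gamma-2^{t+2}\zeta-\frac1N-2\sqrt{\frac{\ln(n_c/\delta)}k}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{pf:iid}. Take $\eta=0$, keep $\gamma$ and $q$ fixed and $\rho$ bounded, and let $k\ge64\ln(n_c/\delta)/\gamma^2$. For large $d$, choose
\[
t=\lfloor\log_2(\gamma/\zeta)\rfloor-4=\tfrac18\log_2d-O(1).
\]
Each of the three subtracted terms is then at most $\gamma/4$. The radius is at least $\lfloor\gamma K/8\rfloor=\Omega(\gamma k\log d)$, while every earlier ensemble certificate discussed above is $O(k)$. For instance, the sign rule with $Z\sim\mathcal N(\mu/\sqrt d,1)$ and $\mu>0$ has the same $\gamma$ and $\rho$ for all $d$.

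\subsection{The Optimal Radius}

Consider any rule that maps the list of the $N$ base outputs, which may be labels or scores, to a class. Its \emph{vote-based radius} at a list is the largest $r$ such that the winner is unchanged whenever the outputs of the classifiers reached by $r$ partitions are replaced arbitrarily. The certificates of DPA, FA and Run-Off Election, and all of ours, are lower bounds on this radius. Let $H_d=\sum_{i=1}^d1/i$.

\begin{theorem}[Limits of Aggregation]\label{th:limit}
The following hold for every balanced spreading function.
\begin{itemize}
\item[(a)] If a rule always elects a class that is the first choice of more than half of the classifiers, then its radius is less than $k\ln2$ at every list.
\item[(b)] For every rule, the radii $r,r'$ at two lists with different winners satisfy $r+r'<kH_d$.
\end{itemize}
At depth $t=\log_2d$, Hadamard Aggregation has $kH_d\le(2\ln2)K$.
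\end{theorem}

Part (a) covers plurality and Run-Off Election with any method of certification. It also shows that a rule which passes $k\ln2$ must sometimes overrule a majority, so some slack in \eqref{eq:amp} is unavoidable. Part (b) shows that at most one class can ever be certified at radius $kH_d/2$. A less explicit design attains this leading constant.

\begin{theorem}[The Sharp Constant]\label{th:sharp}
Fix an integer $\ell\ge4$. For every sufficiently large power of two $d$ and every multiple $k$ of $\ell$, there are a balanced spreading function and a rule whose radius at every unanimous list is at least
\[
\tfrac12(1-3/\ell)\,k\ln d-1 .
\]
The rule elects the unanimous class on these lists. It and its certificate are computable in time $\mathrm{poly}(k,n_c)\,d^{O(\ell^2)}$.
\end{theorem}

Both proofs are in Appendix~\ref{pf:limit}. As $k,d\to\infty$ through powers of two, the largest radius attainable for two different classes is therefore $(\frac12+o(1))k\ln d$.

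\subsection{Extension to Arbitrary Spreading Functions}

The two-player idea also improves ensembles that are already trained. Fix any balanced spreading function and an attack size $r$. Let $U_r$ be the set of $w\in[0,1]^N$ for which some $\lambda\in[0,1]^N$ satisfies
\[
\sum_j\lambda_j\le r,\qquad 1-w_i\le\sum_{j:\,i\in\hsp(j)}\lambda_j\quad\text{for all }i.
\]
Call a class $c$ \emph{supported} if some $w\in U_r$ satisfies
\[
\sum_iw_iw'_i\,(v_c(i)-v_{c'}(i))\ge\one[c'<c]\qquad\text{for all }w'\in U_r\text{ and }c'\ne c .
\]
The rule outputs the supported class if there is one, and the plurality class otherwise.

\begin{theorem}[Improvement without Loss at a Given Attack Size]\label{th:any}
At most one class is supported, and the rule is computable in polynomial time. If for all $c'\ne c$,
\begin{equation}\label{eq:any}
\frac1k\topp_{2r}\{p_{c|j}\}_{j\in[N]}\le p_c-p_{c'}-\frac{\one[c'<c]}N,
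\end{equation}
then the rule predicts $c$ on every $D'$ with $\dsym(D,D')\le r$. Condition \eqref{eq:fa} implies \eqref{eq:any}. For all integers $k\ge2$ and $d\ge4$, there is a vote list on which \eqref{eq:fa} holds only for $r\le k/(d+1)$, while \eqref{eq:any} holds for all $r\le k/4$.
\end{theorem}

The proof is in Appendix~\ref{pf:any}. The gain is largest when the wrong votes are scattered over many classes.

\section{Evaluation}

We have not run experiments. Table~\ref{tab} evaluates the proved bounds at the small values of $d$ used in practice. As an example, $B=25$ and $d=32$ give $1575$ classifiers and $k\approx49.2$, and a unanimous vote is certified against $74$ poisons. With $k=50$ and $1600$ classifiers, Theorem~\ref{th:fa} can certify at most $25$, and Run-Off Election at most $34$.

\begin{table}[h]
\centering
\caption{Radius divided by $k$, up to additive rounding in the radius. The fourth row uses \eqref{eq:eta} with $t=\min\{3,\log_2d\}$ and holds for every placement of the dissenting votes.}\label{tab}
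\medskip
\begin{tabular}{lccccc}
\toprule
$d$&2&4&8&16&32\\
\midrule
Upper bound for Theorem~\ref{th:fa}&0.50&0.50&0.50&0.50&0.50\\
Upper bound for rules that follow a majority&0.70&0.70&0.70&0.70&0.70\\
HA, unanimous vote&0.66&0.85&1.06&1.29&1.52\\
HA, at most $1\%$ dissent&0.62&0.73&0.74&0.81&0.83\\
Upper bound for all rules, $H_d/2$&0.75&1.05&1.36&1.70&2.03\\
\bottomrule
\end{tabular}
\end{table}

At moderate margins, the bound of Theorem~\ref{th:iid} overtakes Theorem~\ref{th:fa} only when $d$ is far larger than $32$. For small $d$ and weak base classifiers, HA may certify less than FA, and we make no claim about its certified fraction on image benchmarks. Theorem~\ref{th:any} carries no such risk at its prescribed attack size.

\section{Conclusion}

Reusing each sample $d$ times improves the certificate of a plurality vote by at most a constant factor. With a suitable design and a polynomial-time aggregation rule, the same training budget gives a radius of order $k\log d$, and no vote-based defense can give a larger order for two different classes. It remains open whether the sharp constant can be attained in time bounded by a fixed polynomial in $k$ and $d$.

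\appendix

\section{Proof of Theorem~\ref{th:ha}}\label{pf:ha}

For $w\in W_s$, Fourier inversion gives $\sum_a\hat w(a)=w(0)=1$, and hence $0\le w\le1$. If also $w'\in W_{s'}$, then
\[
\widehat{ww'}(a)=\sum_{a'}\hat w(a')\hat w'(a+a')\ge0,\qquad \widehat{ww'}(0)\ge\hat w(0)\hat w'(0)\ge2^{-s-s'}.
\]
Thus $ww'\in W_{s+s'}$. Within a block, the indicator of the classifiers that partition $a$ does not reach is the restriction to $V$ of $(1+\chi_a)/2\in W_1$. Taking products gives the following property.
\begin{quote}
(P) If $z$ is the indicator of the classifiers reached by none of $e$ given partitions, then $zW_s\subseteq W_{s+e}$ for every $s$.
\end{quote}
The rest of the proof uses only (P) and the nonnegativity of the weights.

\begin{lemma}\label{lem:shift}
Suppose that $u$ and $u'$ agree on all classifiers reached by none of $e$ given partitions. If $s+e\le t$, then $G_s(u)\le G_{s+e}(u')$.
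\end{lemma}
\begin{proof}
Let $w\in W_s$ satisfy \eqref{eq:game} for $u$ and $\theta=G_s(u)$, and let $z$ be as in (P). Then $wz\in W_{s+e}$. For every $w''\in W_{t-s-e}$ we have $zw''\in W_{t-s}$. Since $zu'=zu$ on $V$,
\[
\sum_{y\in V}(wz)\,w''\,(u'-\theta)=\sum_{y\in V}w\,(zw'')\,(u-\theta)\ge0 .\qedhere
\]
\end{proof}

Let $v'$ and $F'$ denote the votes and scores on $D'$. Let $r_b$ be the minimum of $t+1$ and the number of partitions in block $b$ that differ between $D$ and $D'$. Then $\sum_br_b\le\dsym(D,D')$. The learner is deterministic, so only classifiers reached by these partitions can change their votes. For any classes $c,c'$, we claim that
\[
\sum_{s=0}^tG_s(v'_{b,c})\ge\sum_{i=r_b}^tG_{t-i}(v_{b,c}),\qquad
\sum_{s=0}^tG_s(v'_{b,c'})\le r_b+\sum_{i=r_b}^tG_i(v_{b,c'}).
\]
If $r_b=t+1$, both hold because levels lie in $[0,1]$. Otherwise, apply Lemma~\ref{lem:shift} with $e=r_b$ and $s=0,\dots,t-r_b$, from $v$ to $v'$ for class $c$ and from $v'$ to $v$ for class $c'$. Bound the $r_b$ unmatched levels by $0$ and by $1$, respectively.

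Put $m_{b,i}=G_{t-i}(v_{b,c})-G_i(v_{b,c'})\in[-1,1]$. Summing over the blocks gives
\begin{equation}\label{eq:after}
K(F'_c-F'_{c'})\ge\sum_b\Big(\sum_{i=r_b}^tm_{b,i}-r_b\Big)=K(F_c-F_{c'})-\sum_b\sum_{i<r_b}(1+m_{b,i}).
\end{equation}
The last sum has at most $r$ terms, so it is at most $\topp_r\{1+m_{b,i}\}$. The hypothesis now gives $F'_c-F'_{c'}\ge\one[c'<c]/(KN)$ for all $c'\ne c$, and hence $c$ wins on $D'$.

For the final assertion, $\topp_r\{1+m_{b,i}\}\le2r$. Both $2r/K$ and $F_c-F_{c'}$ are multiples of $1/(KN)$, so a strict inequality between them leaves room for the tie-breaking term. \qed

\section{Proof of Theorem~\ref{th:amp}}\label{pf:amp}

For $u:V\to\{0,1\}$, let $p$ be its mean on $V$, and let $p_a$ be its mean on $\{y:\langle a,y\rangle=1\}$. Put $\sigma(u)=\max_{a\in V}|p_a-p|$, so that $\sigma_{b,c}=\sigma(v_{b,c})$. We have
\begin{equation}\label{eq:alpha}
p_a-p=\sum_{y\in V}\alpha_a(y)u(y),\qquad\alpha_a(y)=\frac{\one[\langle a,y\rangle=1]}d-\frac1{2d-1}.
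\end{equation}
Here $\sum_y\alpha_a(y)=0$ and $|\alpha_a(y)|\le1/|V|$. Consequently, for any $u^\circ:V\to\{0,1\}$,
\begin{equation}\label{eq:perturb}
\sigma(u)\le\sigma(u^\circ)+\frac{|\{y:u(y)\ne u^\circ(y)\}|}{|V|}.
\end{equation}
Taking $u^\circ$ constant and averaging over the blocks gives $\sigma_c\le\min\{p_c,1-p_c\}$.

\begin{lemma}\label{lem:track}
For $0\le s\le t$, we have $p-\kappa\sigma(u)-1/N<G_s(u)\le p+\kappa\sigma(u)$.
\end{lemma}
\begin{proof}
Let $g=u-p$ on $V$ and $g(0)=0$. Then $\hat g(0)=0$. For $a\ne0$, using $\chi_a=1-2\cdot\one[\langle a,\cdot\rangle=1]$ gives
\begin{equation}\label{eq:fourier}
\hat g(a)=-2^{1-n}d\,(p_a-p)=-(p_a-p).
\end{equation}
Take $\omega\in W_t$ and let $\mu=\hat\omega(0)\ge2^{-t}$. Since $t\le n-1$, we have $\sum_{y\in V}\omega(y)=2^n\mu-1\ge1$. By Parseval's identity and $\hat\omega\ge0$,
\[
\Big|\sum_{y\in V}\omega(y)g(y)\Big|=2^n\Big|\sum_{a\ne0}\hat\omega(a)\hat g(a)\Big|\le2^n(1-\mu)\sigma(u).
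\]
The $\omega$-weighted mean of $u$ on $V$ therefore differs from $p$ by at most
\[
\frac{1-\mu}{\mu-2^{-n}}\,\sigma(u)\le\frac{1-2^{-t}}{2^{-t}-2^{-n}}\,\sigma(u)=\kappa\sigma(u).
\]
Every product $ww'$ in \eqref{eq:game} lies in $W_t$. Hence \eqref{eq:game} holds for $\theta\le\max\{0,p-\kappa\sigma(u)\}$ and fails for $\theta>p+\kappa\sigma(u)$. Rounding down to the grid loses less than $1/N$.
\end{proof}

Averaging Lemma~\ref{lem:track} over levels and blocks proves the bounds on $F_c$.

Now suppose that \eqref{eq:amp} holds and $\dsym(D,D')\le Kr/k$. Fix $c'\ne c$, and put
\[
\gamma_b=p_{b,c}-p_{b,c'},\qquad \epsilon_b=\kappa(\sigma_{b,c}+\sigma_{b,c'})+1/N>0 .
\]
Lemma~\ref{lem:track} gives $m_{b,i}>\gamma_b-\epsilon_b$. Therefore
\[
\sum_{i=r_b}^tm_{b,i}-r_b>(t+1)(\gamma_b-\epsilon_b)-r_b(1+\gamma_b),
\]
and this also holds when $r_b=t+1$. By \eqref{eq:after},
\begin{equation}\label{eq:last}
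F'_c-F'_{c'}>p_c-p_{c'}-\kappa(\sigma_c+\sigma_{c'})-\frac1N-\frac1K\sum_br_b(1+\gamma_b).
\end{equation}
For $j=(b,a)$, define
\[
\lambda_j=\frac{k\,r_b}{K(2d-1)}=\frac{r_b}{(t+1)d}\in[0,1].
\]
Then $\sum_j\lambda_j=\frac kK\sum_br_b\le r$. By balance, $\gamma_b$ is the average of $p_{c|j}-p_{c'|j}$ over the $2d-1$ partitions of block $b$. Thus
\[
\frac1K\sum_br_b(1+\gamma_b)=\frac1k\sum_j\lambda_j(1+p_{c|j}-p_{c'|j})\le\frac1k\topp_r\{1+p_{c|j}-p_{c'|j}\}_j ,
\]
where the inequality uses that the elements are nonnegative. Together with \eqref{eq:amp} and \eqref{eq:last}, this gives $F'_c>F'_{c'}$. \qed

\section{Proof of Theorem~\ref{th:iid}}\label{pf:iid}

We use the following result \citep[Theorem 1.1]{raic}. If $X_i$ are independent centered random vectors in $\mathbb R^m$ whose covariances sum to the identity, then for every measurable convex set $A$,
\[
\Big|\Pr\Big[\sum_iX_i\in A\Big]-\mathcal N(0,I)(A)\Big|\le(42m^{1/4}+16)\sum_i\E\|X_i\|^3 .
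\]

We first show that $\E\sigma_{b,e}\le\zeta$ for every block $b$ and class $e$. Let $Z_a$ be the sum of $\phi$ over partition $(b,a)$. Put
\[
T_y=\sum_{a:\,\langle a,y\rangle=1}Z_a,\qquad u(y)=\one[T_y\in A_e]\qquad(y\in V),
\]
and set $u(0)=0$. By \eqref{eq:perturb}, $\E\sigma_{b,e}\le\eta+\E\sigma(u)$, so it suffices to bound $\E\sigma(u)$.

\textbf{General case.}
Fix distinct $y_1,\dots,y_4\in V$, and let $\iota_a=(\one[\langle a,y_i\rangle=1])_{i=1}^4$. Any two distinct nonzero vectors over $\F_2$ are linearly independent. Hence $\sum_a\iota_a\iota_a^\top=dM$, where $M$ has $1$ on the diagonal and $1/2$ elsewhere. The vector $(T_{y_i})_i=\sum_a\iota_a\otimes Z_a$ thus has covariance $dM\otimes\Lambda$. Neither this covariance nor its mean depends on the quadruple. Its standardized summands are
\[
X_a=\big((dM)^{-1/2}\iota_a\big)\otimes\big(\Lambda^{-1/2}(Z_a-\E Z)\big).
\]
The smallest eigenvalue of $M$ is $1/2$, so $\|(dM)^{-1/2}\iota_a\|^2\le8/d$. These squared norms sum to $4$. Therefore $\sum_a\E\|X_a\|^3\le4\rho\sqrt{8/d}$.

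Put $\tau=q^{1/4}\rho/\sqrt d$, and note that $\tau\ge d^{-1/2}$. The set $A_e^4$ is convex. So there are an absolute constant $C_1$ and a number $\Gamma\in[0,1]$, independent of the quadruple, such that
\[
\big|\E[u(y_1)u(y_2)u(y_3)u(y_4)]-\Gamma\big|\le C_1\tau .
\]

Expanding the Fourier coefficients gives
\[
\sum_{a\ne0}\hat u(a)^4=\operatorname*{avg}_{y_1,y_2,y_3}u(y_1)u(y_2)u(y_3)u(y_1+y_2+y_3)-\operatorname*{avg}_{y_1,\dots,y_4}\prod_{i=1}^4u(y_i),
\]
where all variables range over $\F_2^n$. In each average, the four points are uniform and pairwise independent. They fail to be distinct and nonzero with probability at most $10/2^n=5/d$. Each average therefore has expectation within $C_1\tau+5/d$ of $\Gamma$, and
\[
\E\sum_{a\ne0}\hat u(a)^4\le2C_1\tau+10/d .
\]
For $a\ne0$ we have $\hat u(a)=\hat g(a)-p\,2^{-n}$. By \eqref{eq:fourier} and Jensen's inequality,
\[
\E\sigma(u)\le(2C_1\tau+10/d)^{1/4}+\frac1{2d}\le C\tau^{1/4}.
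\]

\textbf{Gaussian case.}
The $T_y$ are jointly Gaussian, with equal means, covariance $d\Lambda$, and cross-covariance $d\Lambda/2$. They are thus distributed as $Q+Q_y$, where $Q$ and the $Q_y$ are independent Gaussians with covariance $d\Lambda/2$ and the $Q_y$ are centered. Given $Q$, the values $u(y)$, $y\in V$, are i.i.d. By \eqref{eq:alpha} and Hoeffding's lemma, each $p_a-p$ is then centered and sub-Gaussian with variance proxy at most $1/(4|V|)\le1/(4d)$. The maximal inequality for the at most $4d$ variables $\pm(p_a-p)$ gives $\E\sigma(u)\le\sqrt{\ln(4d)/(2d)}$.

\textbf{Summing over blocks.}
For $c'\ne c$, the difference $F_c-F_{c'}$ is the average of $B$ independent variables in $[-1,1]$, one for each block. By Lemma~\ref{lem:track}, its mean exceeds $\gamma-2^{t+2}\zeta-1/N$. Since $B>k/2$, Hoeffding's inequality shows that it falls $2\sqrt{\ln(n_c/\delta)/k}$ or more below its mean with probability at most $\delta/n_c$. A union bound over $c'$ and the last assertion of Theorem~\ref{th:ha} finish the proof. \qed

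\section{Proofs of Theorems~\ref{th:limit} and~\ref{th:sharp}}\label{pf:limit}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
(a) Let $r\ge k\ln2$, and choose $r$ partitions independently and uniformly. Each classifier is missed with probability $(1-1/k)^r<1/2$. Some choice therefore reaches more than half of the classifiers. Giving all of them the same first choice, different from the winner, changes the prediction.

(b) Choose partitions greedily until every classifier is reached. When $m$ classifiers remain, a uniformly random partition reaches $m/k$ of them on average, so the greedy choice reaches at least $\lceil m/k\rceil$. Divide the unit cost of each choice equally among the classifiers it newly reaches. The classifier reached $i$-th from last pays at most $1/\lceil i/k\rceil$. The number of chosen partitions is thus at most
\[
\sum_{i=1}^N\frac1{\lceil i/k\rceil}\le\int_0^{kd}\frac{ds}{\lceil s/k\rceil}=kH_d .
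\]
If $r+r'\ge kH_d$, split these partitions into two sets of sizes at most $r$ and $r'$. Form a list that copies the second list on the classifiers reached by the first set, and copies the first list elsewhere. It differs from the first list only on classifiers reached by the first set, and from the second list only on classifiers reached by the second set. It must then have both winners, a contradiction.

Finally, summing $1/i\le\ln\frac{2i+1}{2i-1}$ gives
\[
H_d\le\ln(2d+1)\le\ln(2d)+\frac1{2d}\le\frac{2d}{2d-1}\ln(2d)\qquad(d\ge2).
\]
At depth $\log_2d$, the right side equals $(2\ln2)K/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $t=\lfloor(\ell-3)\ln d\rfloor$, and let $\nu$ be a power of two with $t\le\nu<2t$. For large $d$, we have $t\ge1$ and $\nu$ divides $d$. We use $B=k/\ell$ copies of the following block.

Group $\ell d$ partitions into $\ell\nu$ cells of equal size. In each of $d$ independent rounds, divide the cells uniformly at random into $\ell$ groups of $\nu$ cells, and train one classifier on each group. There are $\ell d$ classifiers, each receives $d$ partitions, and each partition reaches $d$ classifiers. The design is therefore balanced.

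A given group avoids a fixed set of $t$ cells with probability
\[
\prod_{i=0}^{t-1}\Big(1-\frac\nu{\ell\nu-i}\Big)\ge\Big(1-\frac1{\ell-1}\Big)^t\ge e^{-t/(\ell-2)}\ge d^{-1+1/(\ell-2)} .
\]
By independence of the rounds, the probability that no classifier avoids this set is at most $\exp(-d^{1/(\ell-2)})$. There are at most $2^{\ell\nu}\le d^{2\ell^2}$ sets of cells. For large $d$, we can therefore fix a block in which every set of at most $t$ cells is avoided by some classifier.

Apply Definition~\ref{def:ha} with this $t$, with $V$ the set of classifiers of the block, and with $W_s$ the convex hull of the indicators of the classifiers avoiding $T$, over all sets $T$ of at most $s$ cells. Property (P) holds because each partition lies in one cell. Hence Theorem~\ref{th:ha} holds for this rule.

By the choice of the block, $\sum_yw(y)w'(y)>0$ for all $w\in W_s$ and $w'\in W_{t-s}$. On a unanimous list, the levels are thus $1$ for the unanimous class and $0$ for all others. Every $r<K/2$ is certified, where $K=(t+1)k/\ell\ge(1-3/\ell)k\ln d$. Each test of \eqref{eq:game} is a matrix game with at most $d^{2\ell^2}$ strategies per player, which gives the running time.
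\end{proof}

\section{Proof of Theorem~\ref{th:any}}\label{pf:any}

Suppose that $c<c'$ are both supported, by $w$ and $w'$ respectively. Then $\sum_iw_iw'_i(v_c(i)-v_{c'}(i))$ is both at least $0$ and at most $-1$, which is impossible. The set $U_r$ is the projection of a polytope with $O(N)$ variables and constraints. Dualizing the minimum over $w'$ for each $c'$, as in Section~\ref{sec:lp}, shows that one linear program of polynomial size decides whether $c$ is supported.

Assume \eqref{eq:any}, and let $\dsym(D,D')\le r$. Let $\lambda$ be the indicator of the changed partitions, and let $w$ be the indicator of the classifiers they do not reach. Then $w\in U_r$. Take any $w'\in U_r$ with associated vector $\lambda'$, and put $z=ww'$ and $\lambda''=\min\{1,\lambda+\lambda'\}$ coordinatewise. We have $\sum_j\lambda''_j\le2r$. Since $1-z_i\le\min\{1,(1-w_i)+(1-w'_i)\}$, we also have
\[
1-z_i\le\sum_{j:\,i\in\hsp(j)}\lambda''_j .
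\]
The votes on $D$ and $D'$ agree wherever $z_i\ne0$. Therefore
\begin{align*}
\sum_iz_i\,(v'_c(i)-v'_{c'}(i))
&\ge N(p_c-p_{c'})-\sum_i(1-z_i)v_c(i)\\
&\ge N(p_c-p_{c'})-d\sum_j\lambda''_jp_{c|j}\\
&\ge N(p_c-p_{c'})-d\,\topp_{2r}\{p_{c|j}\}_j\ \ge\ \one[c'<c].
\end{align*}
Thus $c$ is supported on $D'$, and the rule predicts $c$.

Since $p_{c|j}+p_{c'|j}\le1$,
\[
\topp_{2r}\{p_{c|j}\}_j\le\topp_r\{2p_{c|j}\}_j\le\topp_r\{1+p_{c|j}-p_{c'|j}\}_j ,
\]
so \eqref{eq:fa} implies \eqref{eq:any}.

For the separation, take $\hsp(j)=\{j,\dots,j+d-1\}\bmod N$ and $n_c=d-1$. Let classifier $i$ vote for class $\max\{0,(i\bmod d)-1\}$. Then $p_{0|j}=p_0=2/d$ and $p_{c'|j}=p_{c'}=1/d$ for all $j$ and all $c'\ne0$. For $c=0$, condition \eqref{eq:fa} is equivalent to $r\le k/(d+1)$, and condition \eqref{eq:any} is equivalent to $r\le k/4$. \qed

\end{document}
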